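# `noisefirst`: Learning nonlinear networks with feedback and hidden confounding from one knockdown per gene

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-seq screens are widely used to infer gene regulatory networks. Real networks are nonlinear, contain feedback loops, and are confounded by hidden cell state, and a knockdown need not disconnect a gene from its regulators. The `dotears` method of Xue et al. learns a linear, acyclic, unconfounded network by first estimating the noise variances from hard interventions. We show that the noise can be estimated first in a far larger model, $X=f(X)+\epsilon$. Here $f$ and the joint law of $\epsilon$ are both nonparametric, and a knockdown shifts one equation.

For weak knockdowns and smooth, strongly log-concave noise, our estimator `noisefirst` recovers the noise law by a convex program and then recovers $f$ in closed form. Its error is bounded by the dose and the errors of $p$ binary classifiers, up to a sampling term, with constants that do not depend on the network or on the number of genes $p$. Without log-concavity, we prove that one knockdown per gene, of any unknown strength, identifies the entire model under smoothness and nondegeneracy conditions. Finally, we show that strong knockdowns carry a cost. At a fixed dose no estimator converges faster than $(\log n)^{-1/2}$ in the worst case, whereas `noisefirst` with a shrinking dose converges polynomially.

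## 1 Introduction

A regulatory network is useful to the extent that it predicts experiments that have not been run. Perturb-seq measures the transcriptomes of single cells after a known gene has been repressed, and can now do so for nearly every expressed gene [1]. Combinations of genes are too numerous to screen exhaustively. It is therefore important to know whether single-gene perturbations determine the network.

Xue et al. [2] approach this question through the exogenous noise. In a linear structural equation model (SEM) on a directed acyclic graph, the noise variances determine the graph [3], but estimating them seems to require the graph. Their method, `dotears`, breaks this circle by reading each variance off the target of a hard intervention. The argument needs linearity, acyclicity, independent errors, and interventions that remove all parental input with a common efficacy. They report that accuracy falls when parental input survives.

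We study the SEM

$$X=f(X)+\epsilon, \tag{1}$$

where $f$ is nonlinear and may have cycles, and the coordinates of $\epsilon$ are dependent with an unknown joint law. Knockdowns leave every edge in place. The circular problem is now more severe, since the unknown noise is a function of $p$ variables rather than a list of $p$ numbers.

Earlier results cover parts of this setting. Linear models with cycles and confounding are identified by hard or shift interventions [4, 5]. For nonlinear models with Gaussian noise, hard interventions identify joint effects in acyclic systems [6] and an equivalence class of cyclic graphs [7]. Mean shifts identify a nonlinear latent variable model when the latent law is Gaussian [8]. Matzkin [9] and Berry and Haile [10] allow both feedback and nonparametric noise, but their instruments vary jointly over an open set. In a screen, this would mean titrating genes in combination.

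Our starting point is a device from [9, 11]: in a ratio of two densities, the Jacobian of the network cancels. We observe that for weak knockdowns, the vector of the $p$ log-ratios in a control cell is approximately proportional to the score of the noise. Its distribution does not involve the network at all. This distribution is known in convex geometry as the *moment measure* of the noise, and Cordero-Erausquin and Klartag proved that it determines a continuous log-concave density up to translation [12].

We prove three results.

**1.)** `noisefirst` estimates the noise law from the moment measure, and then the network from the noise law. Its error obeys a bound with dimension-free constants (Theorem 1).

**2.)** One knockdown per gene, of arbitrary unknown strength, identifies $f$, the noise law and the strengths exactly, under a nondegeneracy condition. The noise may be multimodal (Theorem 2).

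**3.)** At a fixed dose, this identification can require exponentially many cells, even in a class where weak knockdowns need only polynomially many (Theorem 3).

## 2 Model

### 2.1 Formulation

Let $[p]=\{1,\dots,p\}$, let $e_k$ be the $k$th unit vector, and let $|\cdot|$ be the Euclidean norm. For $S\subseteq[p]$, $\mathbb R^S$ is the subspace of vectors that vanish outside $S$. For a random vector $Y$ we write $\operatorname{Var}(Y)=\mathbb E|Y-\mathbb EY|^2$ and $\operatorname{sd}(Y)=\operatorname{Var}(Y)^{1/2}$.

The vector $X\in\mathbb R^p$ of log-expression values solves Eq. 1. The network has an edge $j\to k$ when $f_k$ depends on $x_j$. We call $R(x)=x-f(x)$ the *residual map*, so that $R(X)=\epsilon$.

**Assumption 1.** Each $f_k$ does not depend on $x_k$. The Jacobian $Df$ exists and is bounded and Lipschitz. The map $R$ is a bijection of $\mathbb R^p$ with a Lipschitz inverse.

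The last condition is automatic if the network is acyclic or $f$ is a contraction.

**Assumption 2.** The noise $\epsilon$ has mean zero and density $e^{-V}$, where $\nabla V$ is Lipschitz with some constant $L$.

Hidden confounders appear as dependence among the $\epsilon_k$. For example, Assumption 2 allows any nondegenerate Gaussian vector plus an independent bounded confounder with an arbitrary centered law.

### 2.2 Interventions

A knockdown that divides the production of gene $k$ by $\alpha_k$ subtracts $s_k=\log\alpha_k$ from its equation on the log scale. We call $s_k$ the *dose*. Doses can be tuned with attenuated guides [13].

**Assumption 3.** Under knockdown of gene $k$,
$$X=f(X)+\epsilon-s_ke_k,\qquad s_k\ne0,$$
and the law of $\epsilon$ is unchanged.

Let $P_0$ be the law of a control cell and $P_k$ the law under knockdown $k$. Their densities are

$$\rho_0(x)=e^{-V(R(x))}|\det DR(x)|,\qquad \rho_k(x)=e^{-V(R(x)+s_ke_k)}|\det DR(x)|. \tag{2}$$

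Define the *response map* $\Phi(x)=\nabla V(R(x))$. By Eq. 2 and Taylor's theorem,

$$\ell_k:=\log\frac{\rho_0}{\rho_k}=V(R+s_ke_k)-V(R),\qquad |\ell_k-s_k\Phi_k|\le \frac{Ls_k^2}{2}. \tag{3}$$

Let $\mu$ be the law of $\Phi(X)$ under $P_0$. It equals the law of $\nabla V(\epsilon)$, which is the moment measure of $V$.

## 3 `noisefirst`

Fix $0<\kappa\le L$, and let $\mathcal V$ be the set of $C^2$ functions $U$ with $\kappa I\preceq\nabla^2U\preceq LI$. Throughout this section we add the following assumption.

**Assumption 4.** $V\in\mathcal V$, and every dose equals a known $s>0$.

Let $U^*(y)=\sup_u\{u\cdot y-U(u)\}$ be the convex conjugate, so that $\nabla U^*=(\nabla U)^{-1}$. For a probability measure $\nu$ with mean zero, we use the loss introduced in [12],

$$\mathcal L_\nu(U)=\int U^*\,d\nu-\log\int e^{-U(u)}\,du. \tag{4}$$

For each gene $k$ we observe $n$ labelled cells, each drawn independently from $P_0$ or $P_k$ with probability $1/2$. We also observe $m$ further control cells $X^1,\dots,X^m$. Let $\mathcal U\subseteq\mathcal V$ be a set of candidates containing $V$, possibly $\mathcal V$ itself. Write $[t]$ for $t$ clipped to $[-1,1]$. The estimator has three steps.

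**1.)** For each $k$, fit any classifier $\hat\pi_k:\mathbb R^p\to[0,1]$ for the probability $\pi_k=\rho_0/(\rho_0+\rho_k)$ that a cell is a control. Set $\hat\Phi_k=[\operatorname{logit}\hat\pi_k]/s$.

**2.)** Let $\hat\mu$ be the empirical law of $\hat\Phi(X^1),\dots,\hat\Phi(X^m)$, translated to have mean zero. Choose $\hat U\in\mathcal U$ that minimizes $\mathcal L_{\hat\mu}$ to within $1/m$.

**3.)** Return $\hat f(x)=x-\nabla\hat U^*(\hat\Phi(x))$.

No step searches over graphs or evaluates the Jacobian of a network.

### 3.1 The response map separates noise from structure

Consider two genes with $X_1=\epsilon_1$ and $X_2=wX_1+\epsilon_2$, where $\epsilon\sim N(0,\Omega)$. If $\Omega$ need not be diagonal, control cells cannot distinguish $w$ from $\Omega_{12}$. The knockdowns give $\Phi=\Omega^{-1}R$ up to an additive constant, and hence

$$\Omega=\operatorname{Cov}(\Phi(X))^{-1},\qquad R=\Omega\,\Phi.$$

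The first formula makes no reference to $w$. It plays the role of the marginal variance estimate in `dotears`, and it also recovers the confounding. Both formulas hold for every $f$, because Gaussian log-ratios are affine in the noise, as exploited in [8]. Minimizing Eq. 4 over quadratic $U$ reproduces them.

For other noise laws, $\Phi$ is an unknown nonlinear distortion of $R$. Its covariance is then insufficient, and Step 2 uses its whole distribution to undo the distortion.

### 3.2 Optimization and consistency

With $\mathcal U=\mathcal V$, Step 2 is a convex program in $\psi=U^*$. The constraint $L^{-1}I\preceq\nabla^2\psi\preceq\kappa^{-1}I$ is convex, and the first term of Eq. 4 is linear. Along a segment $\psi_t$, the function $\psi_t^*(u)$ is jointly convex in $(t,u)$, so the second term is convex by Prékopa's theorem, as in [12].

For estimation we need the loss to grow quadratically in the error of the residual map.

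**Lemma 1.** Let $\Lambda=\sqrt{L/\kappa}$ and $X\sim P_0$. For every $U\in\mathcal V$,
$$\mathcal L_\mu(U)-\mathcal L_\mu(V)\ \ge\ \frac{\kappa}{2(1+\Lambda)}\operatorname{Var}\big(\nabla U^*(\Phi(X))-R(X)\big).$$

Our proof makes Santambrogio's transport approach to moment measures [14] quantitative. Machado and Ramos [15] prove stability for much more general potentials, with constants that depend on the dimension. Related estimates appear in [16, 17, 18].

We measure error per gene, ignoring intercepts:
$$\operatorname{err}(\hat f)=p^{-1/2}\operatorname{sd}\big(\hat f(X)-f(X)\big),$$
where $X$ is a new control cell. This also controls edges. The quantity $(\mathbb E\operatorname{Var}(f_k(X)\mid X_{-j}))^{1/2}$ is positive exactly when $j\to k$, and replacing $f_k$ by $\hat f_k$ changes it by at most $\operatorname{sd}(\hat f_k(X)-f_k(X))$.

Let $\mu_m$ be the empirical law of $m$ draws from $\mu$, and let $\mathsf W_2$ be the quadratic Wasserstein distance. Define

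$$r=\frac1p\sum_{k=1}^p\mathbb E\int(\hat\pi_k-\pi_k)^2\,d\,\frac{P_0+P_k}{2},\qquad \Gamma^2=\min\Big\{\mathbb E\,\mathsf W_2^2(\mu_m,\mu),\ \frac{\log|\mathcal U|}{m}\Big\}.$$

Thus $r$ is the average excess squared loss of the classifiers. The term $\Gamma$ involves control cells only.

**Theorem 1.** Under Assumptions 1–4,
$$\mathbb E\operatorname{err}(\hat f)\le C\Big(s+\frac{\sqrt r}{s}+\frac1{\sqrt m}+\frac{\Gamma}{\sqrt p}\Big),$$
where $C$ depends only on $\kappa$ and $L$.

**Corollary 1.** Let $m=n$. There are least squares classifiers for which the following hold.

(a) Suppose each $\pi_k$ lies in a known class of at most $e^d$ functions, and $|\mathcal U|\le e^{pd}$, where $1\le d\le n$. At dose $s=(d/n)^{1/4}$,
$$\mathbb E\operatorname{err}(\hat f)\le C(\kappa,L)\,(d/n)^{1/4}.$$

(b) Suppose only that $R$ and $R^{-1}$ are $B$-Lipschitz and $|f(0)|\le B$, and take $\mathcal U=\mathcal V$. At dose $s=((\log n)^{p+1}/n)^{1/(p+4)}$ and for all large $n$,
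$$\mathbb E\operatorname{err}(\hat f)\le C(\kappa,L,B,p)\,\big((\log n)^{p+1}/n\big)^{1/(p+4)}.$$

The proofs are in Supplementary Material 6.2. To illustrate (a), suppose that each $f_k$, and each term in a sum defining $V$, is a function of boundedly many unknown coordinates taken from a fixed finite dictionary. Suppose also that each coordinate occurs in boundedly many terms of $V$. Then $d=O(\log p)$, so a fixed accuracy requires $O(\log p)$ cells per knockdown.

**Remark.** The proof of Theorem 1 uses only that $R$ is a $C^1$ diffeomorphism. It therefore recovers the noise vector from any invertible readout of the cell, which extends the Gaussian result of [8] to noise in $\mathcal V$ in the limit of weak shifts. It also covers unequal doses $s_k=a_ks$ with unknown $a_k\in[1/2,2]$. Apply it to $R_k/a_k$ and $\epsilon_k/a_k$, with constants $\kappa/4$ and $4L$. Each equation is then recovered up to a scalar multiple, which does not affect the edges.

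## 4 Results at a fixed dose

We now drop Assumption 4. The doses are arbitrary and unknown, and the noise need not be log-concave.

### 4.1 One knockdown per gene identifies the model

**Assumption 5.** For every $S\subseteq[p]$ and every nonzero $c\in\mathbb R^S$, the function $c\cdot\Phi$ is unbounded on $\mathbb R^S$.

By Eq. 3, one may replace $\Phi$ by $(\ell_1,\dots,\ell_p)$ in this condition. It is therefore a property of the observed distributions.

**Theorem 2.** Suppose that two models $(f,V,s_1,\dots,s_p)$ and $(\tilde f,\tilde V,\tilde s_1,\dots,\tilde s_p)$ satisfy Assumptions 1–3 and have the same distributions $P_0,\dots,P_p$. If Assumption 5 holds, then $\tilde f=f$, $\tilde V=V$, and $\tilde s_k=s_k$ for all $k$.

The screen thus determines every edge, including edges inside feedback loops, with no faithfulness or sparsity assumption. It also determines the outcome of every combination of knockdowns at every dose.

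No gene can be left out of the screen in general. Take $f=0$ and Gaussian noise. The model with $\tilde f_j=wx_k$ and $\tilde\epsilon_j=\epsilon_j-w\epsilon_k$, for some $j\neq k$, differs from it only under knockdown $k$.

For $B>0$, let $\mathcal M_B$ contain the models satisfying Assumptions 1–3 in which all of the following are at most $B$: $\sup\|Df\|$; the Lipschitz constants of $Df$, $R^{-1}$ and $\nabla V$; and the numbers $|f(0)|$, $|V(0)|$, $|\nabla V(0)|$, $\mathbb E|\epsilon|^2$, $|s_k|$ and $1/|s_k|$.

**Corollary 2.** Let the true model lie in $\mathcal M_B$ and satisfy Assumption 5. Given $n$ cells from each $P_k$, choose a model in $\mathcal M_B$ that minimizes, to within $1/n$, the sum of the bounded Lipschitz distances to the $p+1$ empirical laws. Almost surely, its mechanisms and potential converge locally uniformly to $f$ and $V$, and its doses converge to the true doses.

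Assumption 5 holds in broad classes of models, and it cannot be omitted.

**Proposition 1.** Let $f$ satisfy Assumption 1. In (a) and (b), let $\epsilon=Z+H$, where $Z\sim N(0,\Theta^{-1})$ and $H$ is any bounded, centered random vector independent of $Z$.

(a) Assumptions 2 and 5 hold if $\Theta$ is diagonal and $f$ is acyclic or a contraction.

(b) For every $f$, Assumptions 2 and 5 hold for Lebesgue-almost every positive definite $\Theta$.

(c) Assumption 5 holds if $V\in\mathcal V$ and $\sup\|Df\|<\kappa/L$.

(d) There are two four-gene models satisfying Assumptions 1–3, one acyclic and one cyclic, with the same distributions at all doses $|s_k|\le1$.

These results are proved in Supplementary Material 6.3.

### 4.2 A fixed dose can require exponentially many cells

The proof of Theorem 2 uses the tails of the distributions, in the manner of identification at infinity in econometrics [19]. The next result shows that this is unavoidable.

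**Theorem 3.** Let $p=2$, $\kappa=1/2$ and $L=B=2$, and fix a known dose $s>0$ for both genes. There is $c(s)>0$ such that, for all large $N$, every estimator based on $N$ cells from $P_0,P_1,P_2$ has
$$\mathbb E\operatorname{err}(\hat f)\ge\frac{c(s)}{\sqrt{\log N}}$$
for some model in the class of Corollary 1(b) that satisfies Assumption 5.

Over the same class, `noisefirst` with a shrinking dose attains $N^{-1/6}$ up to logarithms. The obstruction is a mechanism that is periodic with period $s$, an ambiguity familiar from triangular models with discrete instruments [20]. The construction is in Supplementary Material 6.4.

## 5 Discussion

The principle behind `dotears` is that perturbations reveal the noise before the network is known. We have shown that this principle extends to nonlinear networks with feedback and confounding. The marginal variances are replaced by the moment measure of the noise, and the constrained search over graphs is replaced by a convex program. Our interventions are shifts, so these results complement those for hard interventions rather than containing them.

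The results also bear on experimental design. Large effects are usually counted as an advantage of CRISPR screens. With nonparametric confounding, a single large dose can hide an edge almost completely, whereas a small dose exposes it.

Several limitations remain. The polynomial rates require log-concave noise, and we do not claim that their exponents are optimal. Without structural assumptions they deteriorate with $p$, as nonparametric regression does. We give no running time bound, do not model counting noise, and have not tested the estimator on data. Whether polynomial rates are possible for multimodal noise under a quantitative form of Assumption 5 is left open.

## 6 Supplementary Material

### 6.1 Standard results

We use four published results. Below, $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**(F1)** Let $Y$ have density $e^{-A}$ with $\nabla^2A\succeq\kappa I$, in any dimension, and let $G$ be locally Lipschitz and integrable. Then $\operatorname{Var}G(Y)\le\kappa^{-1}\mathbb E|\nabla G(Y)|^2$. For $q\ge2$, also $\|G(Y)-\mathbb EG(Y)\|_q\le\sqrt{2q/\kappa}\,\big\||\nabla G(Y)|\big\|_q$ [21, 22].

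**(F2)** Let $e^{-V}$ and $e^{-U}$ be probability densities with $V,U\in\mathcal V$. The Brenier map $T$ from the first to the second is $\Lambda$-Lipschitz, where $\Lambda=\sqrt{L/\kappa}$ [23, 24]. Almost everywhere, $DT$ is symmetric positive definite and $U(T(u))-V(u)=\log\det DT(u)$ [25].

**(F3)** Consider least squares on $n$ independent, identically distributed pairs with responses in $[0,1]$, over a finite class $\mathcal H$ of $[0,1]$-valued functions. Its expected squared $L^2$ distance to the regression function is at most twice the smallest squared distance in $\mathcal H$, plus $C(1+\log|\mathcal H|)/n$ for a universal $C$ [26, Theorem 7.1].

**(F4)** $\mathbb E\,\mathsf W_2^2(\mu_m,\mu)\le C\big(m^{-1/2}\log(1+m)+m^{-2/p}\big)$, where $C$ depends on $p$ and the fifth moment of $\mu$ [27, Theorem 1].

### 6.2 Proof of consistency of `noisefirst`

In this section $X\sim P_0$ and $\epsilon=R(X)$, and we abbreviate $\Phi=\Phi(X)=\nabla V(\epsilon)$. Integration by parts gives

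$$\mathbb E[\Phi_k\,g(\epsilon)]=\mathbb E\,\partial_kg(\epsilon) \tag{5}$$

whenever $g$ is locally Lipschitz and $g$ and $\nabla g$ grow at most polynomially. Taking $g=1$, $\partial_kV$ and $(\partial_kV)^3$ in turn,

$$\mathbb E\Phi_k=0,\qquad\mathbb E\Phi_k^2\le L,\qquad\mathbb E\Phi_k^4\le3L^2. \tag{6}$$

We first bound the error of Step 1.

**Lemma 2.** If $X$ is independent of the classifiers, then
$$\mathbb E|\hat\Phi(X)-\Phi(X)|^2\le p\,(2L^2s^2+144\,r/s^2).$$

*Proof.* Clipping is 1-Lipschitz, and $|[t]-t|\le t^2/4$. By Eq. 3,
$$|[\ell_k]-s\Phi_k|\le|[\ell_k]-[s\Phi_k]|+|[s\Phi_k]-s\Phi_k|\le \tfrac12Ls^2+\tfrac14s^2\Phi_k^2.$$
By Eq. 6, the right side has $L^2(P_0)$ norm at most $Ls^2$.

The map $t\mapsto[\operatorname{logit}t]$ is 6-Lipschitz on $[0,1]$, and $\ell_k=\operatorname{logit}\pi_k$. Hence
$$\int(s\hat\Phi_k-[\ell_k])^2\,dP_0\le72\int(\hat\pi_k-\pi_k)^2\,d\,\frac{P_0+P_k}2.$$
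Combine the two bounds using $(a+b)^2\le2a^2+2b^2$, divide by $s^2$, and sum over $k$. ∎

#### 6.2.1 Proof of Lemma 1

Adding a constant to $U$ changes neither side, so assume $\int e^{-U}=1$. Let $T$ be the map in (F2), and put $Y=T(\epsilon)$.

The function $u\mapsto U(u)-\Phi\cdot u$ is $\kappa$-strongly convex. Its minimum is $-U^*(\Phi)$, attained at $\nabla U^*(\Phi)$. Therefore
$$U^*(\Phi)\ge\Phi\cdot Y-U(Y)+\frac\kappa2|Y-\nabla U^*(\Phi)|^2.$$
Also $V^*(\Phi)=\Phi\cdot\epsilon-V(\epsilon)$. Subtract these and take expectations. By Eq. 5, $\mathbb E[\Phi\cdot(Y-\epsilon)]=\mathbb E\operatorname{tr}(DT(\epsilon)-I)$. By (F2), $U(Y)-V(\epsilon)=\log\det DT(\epsilon)$. If $\lambda_1,\dots,\lambda_p\in(0,\Lambda]$ are the eigenvalues of $DT(\epsilon)$, we obtain

$$\mathcal L_\mu(U)-\mathcal L_\mu(V)\ge\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)+\frac\kappa2\,\mathbb E|Y-\nabla U^*(\Phi)|^2. \tag{7}$$

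Since $\Lambda\ge1$, for $0<\lambda\le\Lambda$ we have
$$\lambda-1-\log\lambda=\int_1^\lambda\frac{t-1}{t}\,dt\ge\frac{(\lambda-1)^2}{2\Lambda}.$$
Because $DT$ is symmetric, the first term on the right of Eq. 7 is at least $\mathbb E\|DT(\epsilon)-I\|_F^2/(2\Lambda)$. By (F1), applied to each coordinate of $T(u)-u$, this is at least $\kappa\operatorname{Var}(Y-\epsilon)/(2\Lambda)$.

Put $a=\operatorname{sd}(Y-\epsilon)$ and $b=\operatorname{sd}(Y-\nabla U^*(\Phi))$. The right side of Eq. 7 is then at least
$$\frac\kappa2\Big(\frac{a^2}\Lambda+b^2\Big)\ge\frac{\kappa(a+b)^2}{2(1+\Lambda)},$$
by Cauchy–Schwarz. Finally, $a+b\ge\operatorname{sd}(\nabla U^*(\Phi)-\epsilon)$. ∎

#### 6.2.2 Proof of Theorem 1

Here $C$ denotes constants that depend only on $\kappa$ and $L$.

**A basic inequality.** For $U\in\mathcal V$, define
$$\Delta_U(y)=U^*(y)-V^*(y)-v_U\cdot y,$$
where the vector $v_U$ is chosen so that $\mathbb E\nabla\Delta_U(\Phi)=0$. Both conjugates have Hessians between $0$ and $\kappa^{-1}I$, so $\nabla\Delta_U$ is $\kappa^{-1}$-Lipschitz. Thus

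$$|\Delta_U(y')-\Delta_U(y)|\le|\nabla\Delta_U(y)|\,|y'-y|+\frac{|y'-y|^2}{2\kappa}. \tag{8}$$

Let $D(U)^2=\mathbb E|\nabla\Delta_U(\Phi)|^2$. Since $\nabla V^*(\Phi)=\epsilon$, this is the variance in Lemma 1. Write $\hat D=D(\hat U)$ and $c_0=\kappa/(2+2\Lambda)$. Both $\mu$ and $\hat\mu$ have mean zero, and $\mathcal L_{\hat\mu}(\hat U)\le\mathcal L_{\hat\mu}(V)+1/m$. Lemma 1 therefore gives

$$c_0\hat D^2\le\frac1m+\int\Delta_{\hat U}\,d(\mu-\hat\mu). \tag{9}$$

Let $\Phi^i=\Phi(X^i)$, and let $\mu_m$ be their empirical law. The atoms of $\hat\mu$ are $\Phi^i+\xi^i$, where
$$\xi^i=(g^i-\bar g)-\bar\Phi,\qquad g^i=\hat\Phi(X^i)-\Phi^i,$$
and bars denote sample means. Put $\eta^2=m^{-1}\sum_i|\xi^i|^2$. Then $\eta^2\le m^{-1}\sum_i|g^i|^2+|\bar\Phi|^2$. By Lemma 2 and Eq. 6,

$$\mathbb E\eta^2\le Cp\,(s^2+r/s^2+1/m). \tag{10}$$

We now bound the integral in Eq. 9 in two ways.

**Arbitrary $\mathcal U$.** Let $w=\mathsf W_2(\mu,\hat\mu)$, so that $w\le\mathsf W_2(\mu,\mu_m)+\eta$. Integrating Eq. 8 against an optimal coupling of $\mu$ and $\hat\mu$ bounds the integral by $\hat Dw+w^2/(2\kappa)$. Solving the resulting quadratic inequality gives

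$$\hat D\le C\big(m^{-1/2}+\mathsf W_2(\mu,\mu_m)+\eta\big). \tag{11}$$

**Finite $\mathcal U$.** Put $q=2+\log|\mathcal U|$ and $t=\sqrt{q/m}$. For fixed $U$, define
$$F_U=\int\Delta_U\,d(\mu_m-\mu),\qquad G_U=\Big(\frac1m\sum_i|\nabla\Delta_U(\Phi^i)|^2\Big)^{1/2}.$$
Regard these as functions of the $m$ noise vectors $R(X^i)$, whose joint law satisfies the hypothesis of (F1). The function $G_U$ is $L/(\kappa\sqrt m)$-Lipschitz and has mean at most $D(U)$. Also $|\nabla F_U|\le LG_U/\sqrt m$ and $\mathbb EF_U=0$. Two applications of (F1) give
$$\|G_U\|_q\le C(D(U)+t),\qquad\|F_U\|_q\le Ct\,(D(U)+t).$$
Consequently, the random variable
$$M=\max_{U\in\mathcal U}\frac{|F_U|/t+G_U}{D(U)+t}$$
satisfies $\|M\|_2\le\|M\|_q\le C|\mathcal U|^{1/q}\le Ce$.

By Eq. 8, the integral in Eq. 9 is at most $|F_{\hat U}|+G_{\hat U}\eta+\eta^2/(2\kappa)$. Hence
$$c_0\hat D^2\le t^2+M(\hat D+t)(t+\eta)+\frac{\eta^2}{2\kappa},$$
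which gives $\hat D\le C(1+M)(t+\eta)$. By Cauchy–Schwarz,

$$\mathbb E\hat D\le C(t+\|\eta\|_2). \tag{12}$$

**Conclusion.** We have $f-\hat f=\nabla\hat U^*\circ\hat\Phi-R$, and $\nabla\hat U^*$ is $\kappa^{-1}$-Lipschitz. Therefore
$$\sqrt p\,\operatorname{err}(\hat f)\le\hat D+\kappa^{-1}\Big(\int|\hat\Phi-\Phi|^2\,dP_0\Big)^{1/2}.$$
Take expectations, and apply Lemma 2, Eq. 10, and the better of Eqs. 11 and 12. ∎

#### 6.2.3 Proof of Corollary 1

(a) By (F3), $r\le Cd/n$. Also $\Gamma^2/p\le d/n$. Substitute these into Theorem 1.

(b) Constants may now depend on $\kappa,L,B,p$. Take $n$ large enough that $s\le1$. By Eq. 3, $\ell_k$ is $BLs$-Lipschitz, and so is $\pi_k$. In every condition $|X|\le B(|\epsilon|+1+B)$, and $|\epsilon|$ is sub-Gaussian by (F1). Hence $X$ leaves the cube $[-\log n,\log n]^p$ with probability at most $C/n$.

Partition this cube into at most $C(s^{-1}\log n)^p$ boxes of side at most $s$. Let $\mathcal H$ consist of the functions that vanish outside the cube and are constant on each box, with values in $[0,1]\cap s^2\mathbb Z$. Some member of $\mathcal H$ is within $Cs^2$ of $\pi_k$ on the cube, and $\log|\mathcal H|\le Cs^{-p}(\log n)^{p+1}$. By (F3),
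$$r\le C\big(s^4+s^{-p}(\log n)^{p+1}/n\big)\le Cs^4.$$
The fifth moment of $\mu$ is bounded by (F1), so (F4) gives $\Gamma\le Cs$. Every term in Theorem 1 is now at most $Cs$. ∎

### 6.3 Proof of identifiability

Up to a bounded remainder, $-\nabla\log\rho_0$ equals $\sum_k\Phi_k\nabla R_k$, and the knockdowns reveal each $s_k\Phi_k$. We must show that this sum determines its coefficients $\nabla R_k$. The key fact is that the $k$th coefficient does not depend on $x_k$.

**Lemma 3.** Let $\Phi:\mathbb R^p\to\mathbb R^p$ be Lipschitz and satisfy Assumption 5. Let $S\subseteq[p]$. For $k\in S$, let $b_k:\mathbb R^S\to\mathbb R$ be a bounded function that does not depend on $x_k$. If $G=\sum_{k\in S}\Phi_kb_k$ is bounded on $\mathbb R^S$, then every $b_k$ is zero.

*Proof.* We use induction on $|S|$, the empty case being trivial. Fix $j\in S$ and $h\in\mathbb R$, and let $S'=S\setminus\{j\}$. For $x\in\mathbb R^{S'}$, put
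$$b'_k(x)=b_k(x+he_j)-b_k(x).$$
Each $b'_k$ is bounded and does not depend on $x_k$. Moreover $b'_j=0$, so
$$\sum_{k\in S'}\Phi_k(x)b'_k(x)=G(x+he_j)-G(x)-\sum_{k\in S}\big(\Phi_k(x+he_j)-\Phi_k(x)\big)\,b_k(x+he_j).$$
For fixed $h$, the right side is bounded in $x$, because $\Phi$ is Lipschitz. By the induction hypothesis, every $b'_k$ vanishes.

Since $h$ was arbitrary, no $b_k$ depends on $x_j$. Since $j$ was arbitrary, $(b_k)_{k\in S}$ is a constant vector $c\in\mathbb R^S$. Then $c\cdot\Phi=G$ is bounded on $\mathbb R^S$, and Assumption 5 gives $c=0$. ∎

#### 6.3.1 Proof of Theorem 2

Write $O(1)$ for a bounded function of $x$. The densities in Eq. 2 are continuous, so they agree everywhere for the two models. By Eq. 3,

$$\tilde\Phi_k=c_k\Phi_k+O(1),\qquad c_k=s_k/\tilde s_k. \tag{13}$$

Equality of the control densities gives
$$V\circ R-\tilde V\circ\tilde R=\log|\det DR|-\log|\det D\tilde R|.$$
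By Assumption 1, both Jacobians are bounded and Lipschitz, with bounded inverses. The right side is therefore Lipschitz. The left side is $C^1$, so its partial derivatives are bounded. For each $j$, this says
$$\sum_k\big(\Phi_k\,\partial_jR_k-\tilde\Phi_k\,\partial_j\tilde R_k\big)=O(1).$$
Substituting Eq. 13 and using that $D\tilde R$ is bounded, we obtain
$$\sum_k\Phi_k\,\big(\partial_jR_k-c_k\,\partial_j\tilde R_k\big)=O(1).$$

The function $\partial_jR_k=\mathbf 1\{j=k\}-\partial_jf_k$ is bounded and does not depend on $x_k$. The same holds for $\partial_j\tilde R_k$. Since $\Phi=\nabla V\circ R$ is Lipschitz, Lemma 3 with $S=[p]$ gives
$$\partial_jR_k=c_k\,\partial_j\tilde R_k\qquad\text{for all }j,k.$$

Taking $j=k$ gives $c_k=1$, so the doses agree and $DR=D\tilde R$. Thus $R-\tilde R$ is constant. Both $R(X)$ and $\tilde R(X)$ have mean zero under $P_0$, so the constant is zero and $\tilde f=f$. Finally, $e^{-V}$ and $e^{-\tilde V}$ are both continuous densities of $R(X)$, so $\tilde V=V$. ∎

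#### 6.3.2 Proof of Corollary 2

Almost surely the empirical laws converge weakly to $P_0,\dots,P_p$. The true model is a candidate, so the fitted laws have the same limits.

By the Arzelà–Ascoli theorem, every subsequence of fitted models has a further subsequence along which the doses converge, and the mechanisms, the potentials and their first derivatives converge locally uniformly. We check that the limit satisfies Assumptions 1–3. All derivative bounds and dose bounds pass to the limit. So does the inequality $|R(x)-R(x')|\ge|x-x'|/B$. A $C^1$ map satisfying it has an open and closed image, and is therefore onto. The bound on $\mathbb E|\epsilon|^2$ ensures that the limiting noise density has mass one and mean zero.

The densities in Eq. 2 converge pointwise. By Scheffé's lemma, the limiting model has distributions $P_0,\dots,P_p$, so by Theorem 2 it is the true model. As the subsequence was arbitrary, the whole sequence converges. ∎

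#### 6.3.3 Proof of Proposition 1

For $\epsilon=Z+H$, differentiating the density gives
$$\nabla V(u)=\Theta\big(u-\mathbb E[H\mid\epsilon=u]\big),\qquad\nabla^2V(u)=\Theta-\Theta\operatorname{Cov}(H\mid\epsilon=u)\,\Theta.$$
Thus Assumption 2 holds, and $c\cdot\Phi=(\Theta c)\cdot R+O(1)$.

(a) The map $x\mapsto(R_k(x))_{k\in S}$ sends $\mathbb R^S$ onto $\mathbb R^S$. This follows from recursive substitution if $f$ is acyclic, and from the contraction principle if $f$ is a contraction. Since $\Theta c$ is a nonzero element of $\mathbb R^S$, the function $(\Theta c)\cdot R$ is unbounded there.

(b) Fix a nonempty $S$, and let $K$ be the subspace of vectors $a$ for which $a\cdot R$ is bounded on $\mathbb R^S$. Consider the integer points of $\mathbb R^S$ with norm at most $t$. There are of order $t^{|S|}$ of them, and their images under $R$ are uniformly separated. These images have a bounded component in $K$ and a component of size $O(t)$ in $K^\perp$. Comparing volumes as $t\to\infty$ gives $\dim K^\perp\ge|S|$.

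Choose a $p\times|S|$ matrix $Q$ with independent columns in $K^\perp$. Let $E$ have columns $e_k$, $k\in S$. If $\det(Q^\top\Theta E)\ne0$, then $\Theta c\notin K$ for every nonzero $c\in\mathbb R^S$, as required.

This determinant is a polynomial in the symmetric matrix $\Theta$, so it suffices to show that it is not identically zero. Perturb $Q$ to a matrix $Q'$ for which both $Q^\top Q'$ and $E^\top Q'$ are invertible. The rows of $Q'(E^\top Q')^{-1}$ indexed by $S$ form the identity matrix. Hence this matrix equals $\Theta E$ for some symmetric $\Theta$, and for that $\Theta$ the determinant is nonzero. A union over the finitely many sets $S$ completes the argument.

(c) We have $D\Phi=\nabla^2V(R)\,(I-Df)$. Hence
$$\frac{d}{dt}\,c\cdot\Phi(tc)\ge\big(\kappa-L\sup\|Df\|\big)|c|^2>0,$$
and $c\cdot\Phi$ is unbounded on the line through $c$.

(d) Write $x=(a,b)$ with $a,b\in\mathbb R^2$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$. Let $g$ be a smooth, positive, even density that is constant on the disc of radius 2 and proportional to $\gamma$ outside a larger disc. Give both models the noise density $g(u+v)\gamma(v)$, for $u,v\in\mathbb R^2$. It satisfies Assumption 2.

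Let $\varphi$ rotate $b$ through the angle $\theta(|b|)$, where $\theta$ is a nonzero smooth function with compact support in $(0,1)$. Then $\varphi$ preserves area and preserves $|b|$. Take
$$R(a,b)=(a,\ b-a),\qquad\tilde R(a,b)=(a+\varphi(b)-b,\ b-a).$$
Both maps satisfy Assumption 1 and have Jacobian determinant of absolute value one. The first network is acyclic, and the second has feedback.

For a shift $(\sigma,\tau)\in\{0,s_1e_1,\dots,s_4e_4\}$, Eq. 2 gives the two densities
$$g(b+\sigma+\tau)\,\gamma(b-a+\tau)\qquad\text{and}\qquad g(\varphi(b)+\sigma+\tau)\,\gamma(b-a+\tau).$$
If $|b|\ge1$, then $\varphi(b)=b$. If $|b|<1$, both arguments of $g$ lie in the disc where $g$ is constant. The densities are therefore equal. ∎

### 6.4 Two node system: proof of Theorem 3

Constants here may depend on $s$. The first model has $f=0$ and standard Gaussian noise. For the second, let $g(t)=\sin(2\pi t/s)$ and
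$$\tilde f(x)=(0,\ \delta g(x_1)).$$

**An indistinguishable model.** First pair $\tilde f$ with the noise $(Z_1,\ Z_2-\delta g(Z_1))$, where $Z$ is standard Gaussian. This noise has density
$$\nu^\circ(u)=\frac1{2\pi}\exp\Big(-\frac{u_1^2}2-\frac{(u_2+\delta g(u_1))^2}2\Big).$$
Since $g$ has period $s$, the solution is $X=Z$ in control cells and $X=Z-se_k$ under knockdown $k$. These are exactly the distributions of the first model. However, $\nu^\circ$ violates Assumption 2, so we modify its tails.

**Modifying the tails.** Fix a smooth, odd, compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$. For $0<\delta\le a\le1$, set
$$A(u)=a\,g(u_1)\,\chi(\delta u_2/a)+\tfrac12\delta^2g(u_1)^2.$$
The function $A$ and its derivatives of order one and two are bounded by $Ca$. Fix $a=a(s)$ so small that $\|\nabla^2A\|\le1/2$ and $\sup\|D\tilde f\|<1/4$ for all $\delta\le a$.

Let the second model have noise density $\tilde\nu$ proportional to
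$$w(u)=\frac1{2\pi}\exp\big(-|u|^2/2-A(u)\big).$$
Since $A$ is even, this noise has mean zero, and its potential lies in $\mathcal V$. Both models belong to the class of Corollary 1(b). Both satisfy Assumption 5, by Proposition 1(c).

On the strip $|u_2|\le a/\delta$ we have $w=\nu^\circ$. Outside it, each of the two has mass at most $Ce^{-a^2/(2\delta^2)}$. Normalizing $w$ at most doubles its $L^1$ distance to $\nu^\circ$. Taking $\delta=a/(2\sqrt{\log N})$, we obtain
$$\|\tilde\nu-\nu^\circ\|_{L^1}\le CN^{-2}.$$
By coupling the noise cell by cell, the laws of the full data under the two models are within total variation distance $C/N$.

**Separation.** Both control densities are bounded below on $[0,s]^2$ by a positive constant. In either model, the error of $\hat f$ is therefore at least a constant times the standard deviation, under the uniform law on this square, of the error in its second coordinate. Under that law, $\tilde f_2-f_2$ has standard deviation $\delta/\sqrt2$.

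By the triangle inequality, the errors of any function $\hat f$ in the two models sum to at least $c\delta$, for some $c>0$. The two expected errors of any estimator thus sum to at least $c\delta(1-C/N)$. For large $N$, one of them is at least $c\delta/4=ca/(8\sqrt{\log N})$. ∎
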